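# A Note on the Onset of the Uniform Law of the Iterated Logarithm for Ellipsoids

Claude

*Autonomous unpublished manuscript*

Alexandrovich repaired the consistency proof for the penalized maximum likelihood estimator of a Gaussian mixture with two bounds on the number of observations in an ellipsoid. Both hold from some random index on. This note determines the size of that index as the dimension $d$ grows. For the first bound and uniform data on a ball it is $\exp\exp((\gamma+o(1))d^2)$, with an explicit $\gamma\approx25.0$. The asymptotically optimal replacement for this bound over all elliptical distributions and all $n\gg d^2$ is also found. For the second bound, in which volume replaces probability, the worst case over all bounded densities is $\exp\exp(\Theta(d^{3/2}))$.

Keywords: *Gaussian mixtures, ellipsoids, law of the iterated logarithm, sharp constants, spherical spin glasses*

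## 1 Introduction

The likelihood of a Gaussian mixture becomes large when a nearly degenerate component covers some observations. The consistency proof of Chen and Tan [10] for the penalized MLE therefore counts the observations in all ellipsoids simultaneously. Alexandrovich [4] found a gap in their count and closed it with the uniform law of the iterated logarithm of Alexander [3]. His error term $\frac34\sqrt{n\log\log n}$ does not involve the dimension. The dimension is hidden in the index from which his bounds are valid.

The tail bounds of Talagrand [22] for VC classes imply that this index is at most $\exp\exp(O(d^2))$ with high probability. For half-spaces in growing dimension, see Bickel et al. [5]. These bounds contain unspecified constants, and I know of no earlier lower bound on the index.

In this note I prove the following, with probability tending to one as $d\to\infty$.

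- For uniform data on a ball, the index in Corollary 2 of [4] is $\exp\exp((\gamma+o(1))d^2)$ with $\gamma\approx25.0$. For every Gaussian mixture with a fixed number of components it is $\exp\exp(\Theta(d^2))$ (Corollary 8).
- For elliptical distributions an explicit error term is valid for all $n\gg d^2$. For the ball it cannot be lowered by any constant factor (Theorem 7).
- The index in Corollary 3 of [4] is at most $\exp\exp(O(d^{3/2}))$ for every bounded density, and the ball attains this order (Theorem 10). The VC dimension gives the wrong exponent here.

The exact constants come from a spherical spin glass. Dembo et al. [12] used ground states in a similar way for cuts of random graphs. For smooth spherical models the typical ground state is given by Chen and Sen [11], and its large deviations were predicted with the replica method by Lacroix-A-Chez-Toine et al. [17]. The upper tail was obtained rigorously by Huang and Sellke [16] for one-step models without external field, and by Chen et al. [9] for Ising spins. These theorems do not cover the field needed here, so I give a direct proof.

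Section 2 recalls the bounds and collects tools. Section 3 treats the Gaussian field. Sections 4 and 5 deal with the first and the second bound.

## 2 Outline of Alexandrovich's bounds

Let $Y_1,Y_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$, and let $\mathcal E_d$ be the class of ellipsoids. Its VC dimension is $V=(d^2+3d)/2$, see Akama and Irie [2]. Put $\ell_n=\log\log n$ and
$$\mathbb G_n(C)=n^{-1/2}\sum_{i=1}^n\big(1_C(Y_i)-P(C)\big),\qquad D_n(\mathcal C)=\sup_{C\in\mathcal C}\mathbb G_n(C),\qquad D_n=D_n(\mathcal E_d).$$
Fix $c>1/\sqrt2$. The choice in [4] is $c=3/4$. Corollary 2 there states that almost surely, for all large $n$,
$$\sum_{i=1}^n1_C(Y_i)\le c\sqrt{n\ell_n}+nP(C)\quad\text{for all }C\in\mathcal E_d.\tag1$$
If $P$ has a density with supremum $M<\infty$ and $\lambda$ is Lebesgue measure, Corollary 3 there deduces
$$\sum_{i=1}^n1_C(Y_i)\le c\sqrt{n\ell_n}+nM\lambda(C)\quad\text{for all }C\in\mathcal E_d.\tag2$$
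In [4] this is written for the sets $\{(y-\mu)^{\mathsf T}\Sigma^{-1}(y-\mu)\le(\log\det\Sigma)^2\}$, which include all ellipsoids.

**Definition 1.** $N_c$ is the least $N\ge3$ such that (1) holds for all $n\ge N$. The index $N_c^*$ is defined in the same way from (2).

Limits are taken as $d\to\infty$, with $P$ depending on $d$, and *w.h.p.* means with probability tending to one. The sign $\lesssim$ hides an absolute constant. An *elliptical* law is a nonsingular affine image of a spherically symmetric law with a density. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The vector $Z$ is standard normal in $\mathbb R^d$, and $U=Z/|Z|$. Finally, $G$ is the centred Gaussian process with the covariance of $\mathbb G_n$.

I use the inequalities of Slepian, Sudakov and Dudley, Gaussian concentration, and three further results.

**(F1)** In a class of VC dimension $O(V)$ there is an $\varepsilon$-net for the distance $P(C\triangle C')$ of logarithmic size $O(V\log(e/\varepsilon))$, see Haussler [15]. Moreover, by Giné and Guillou [13, Proposition 2.1],
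$$\mathbb E\sup_{P(C\triangle C')\le\varepsilon}|\mathbb G_n(C)-\mathbb G_n(C')|\lesssim\sqrt{V\varepsilon\log(e/\varepsilon)}+V\log(e/\varepsilon)/\sqrt n .$$
For $G$ the same holds without the last term. In particular $\mathbb E\sup|\mathbb G_n|\lesssim\sqrt V$ for $n\ge V$.

**(F2)** Let $X=\sup_hn^{-1/2}\sum_ih(Y_i)$ over centred functions with $|h|\le2$ and variance at most $\sigma^2$. Bousquet's inequality gives
$$\mathbb P\Big(X>\mathbb EX+\sqrt{2x(\sigma^2+4\mathbb EX/\sqrt n)}+x/\sqrt n\Big)\le e^{-x}.$$
A supremum of $\pm\mathbb G_n$ or $G$ over sets differs from its mean by more than $u$ with probability at most $2e^{-2u^2}$. For both facts see Boucheron et al. [6].

**(F3)** If $g$ is a polynomial of degree at most two with $\mathbb Eg(Z)^2=1$, then $\mathbb P(|g(Z)|\le\varepsilon)\lesssim\sqrt\varepsilon$, see Carbery and Wright [7].

**Definition 2.** For random variables depending on $d$, write $X\preceq X'$ if for all $t\in\mathbb R$ and $\varepsilon>0$, eventually
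$$\mathbb P\big(X>(t+\varepsilon)\sqrt V\big)\le e^{\varepsilon V}\,\mathbb P\big(X'>t\sqrt V\big)+e^{-V/\varepsilon}.$$
Call $X$ *negligible* if for all $\varepsilon>0$, eventually $\mathbb P(|X|>\varepsilon\sqrt V)\le e^{-V/\varepsilon}$.

The relation $\preceq$ is transitive and is unaffected by negligible terms. By (F1) and concentration, restricting $G$ to a net whose mesh tends to zero changes the supremum negligibly. The same holds for $\mathbb G_n$ if $n/V\to\infty$.

The first lemma is a multiplicative version of Lindeberg's method, for which see Chatterjee [8].

**Lemma 1.** *(a) If $n/V\to\infty$, then $D_n\preceq\sup G\preceq D_n$.*

*(b) If $\mathcal N$ consists of at most $e^{d^3}$ sets and $n\ge d^{24}$, then $\mathbb ED_n(\mathcal N)=\mathbb E\max_{\mathcal N}G+O(1)$.*

*Proof.* Let $X,X'$ be the restrictions of $\mathbb G_n$ and $G$ to a finite class $\mathcal N$, in either order. For $0<\beta\le\sqrt n$ and $w>0$ we show
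$$\mathbb P(\max X>u)\le2e^{O(\beta^3/\sqrt n)}\big[\mathbb P(\max X'>u-w)+|\mathcal N|e^{-\beta w}\big].\tag3$$
Put $S(x)=\sum_Ce^{\beta(x_C-u)}$ and $\Phi=S/(1+S)$. Then $\Phi\ge1/2$ if $\max x>u$, and $\Phi\le|\mathcal N|e^{-\beta w}$ if $\max x\le u-w$.

Both vectors are $n^{-1/2}$ times a sum of $n$ i.i.d. vectors. Let $\eta$ be a summand of either kind. Fix $x$, let $\langle\cdot\rangle$ be the average over $C$ with weights proportional to $e^{\beta x_C}$, and put $\Xi=\langle e^{2|\eta_C|}\rangle$. For $0\le r\le1$ the function $S(x+r\eta/\beta)$ is at least $S(x)/\Xi$, and its first three derivatives are bounded by $6S(x)\Xi$. Hence $\psi(r)=\Phi(x+r\eta/\beta)$ satisfies
$$\psi\ge\Phi(x)/\Xi,\qquad|\psi'''|\lesssim\Xi^7\Phi(x),$$
and $\mathbb E\,\Xi^7\lesssim1$ by Jensen's inequality.

The two kinds of summands have the same first and second moments. By Taylor's formula at $r=\beta/\sqrt n$, exchanging one summand multiplies $\mathbb E\Phi$ by at most $1+O(\beta^3n^{-3/2})$. This proves (3).

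For (a), take a net of mesh $o(1)$ and size at most $e^{bV}$, where $b\to\infty$ so slowly that $b^6\sqrt{V/n}\to0$. Use $\beta=b^2\sqrt V$ and $w=\varepsilon\sqrt V$. For (b), use $\beta=n^{1/6}$, $w=1$, $u=\mathbb E\max X-1$ and (F2). □

We also need the maximal inequality
$$\mathbb P\Big(\max_{n\le n'}\sqrt n\,D_n(\mathcal C)>\sqrt{n'}(u+1)\Big)\le2\,\mathbb P\big(D_{n'}(\mathcal C)>u\big).\tag4$$
To obtain it, choose a set which exceeds the level at the first crossing time, and apply Chebyshev's inequality to the remaining summands.

**Lemma 2.** *Let $c>1/\sqrt2$ and $a=a_d\to\infty$. Suppose that $\mathbb ED_n(\mathcal C)\le a$ whenever $\ell_n\ge a^2$. Then w.h.p. $D_n(\mathcal C)\le c\sqrt{\ell_n}$ for all $n$ with $\ell_n\ge\kappa a^2$, where $\kappa$ depends only on $c$.*

*Proof.* Choose $\eta>0$ with $(1+\eta)^2<c\sqrt2$, and put $n_j=\lceil(1+\eta)^j\rceil$. For $n\in(n_{j-1},n_j]$ we have $\ell_n=\log j+O(1)$. Apply (4) and (F2) with $\sigma^2=1/4$ and $x=(1+\eta)\log j$. Outside an event of probability $2j^{-1-\eta}$, all these $n$ satisfy
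$$D_n(\mathcal C)\le(1+o(1))(1+\eta)\big(a+\sqrt{\ell_n/2}\big).$$
For large $\kappa$ this is at most $c\sqrt{\ell_n}$. The probabilities for the relevant $j$ sum to $o(1)$. □

## 3 The maximum of a Gaussian field on the sphere

Let $\Gamma$ be the centred Gaussian field on $S^{m-1}$ with covariance $\frac1{2\pi}\arcsin\langle x,y\rangle$. It is the process $G$ for hemispheres under the uniform law. Its variance is $1/4$, and $\mathbb E(\Gamma(x)-\Gamma(y))^2=\angle(x,y)/\pi$.

**Definition 3.** For $z\ge1$ put
$$s=z-z^{-3},\qquad\theta=\arctan z^2,\qquad J=\int_\theta^{\pi/2}\sqrt{\tan x}\,dx,$$
$$t(z)=\frac{s\theta+J+1/z}{\sqrt{2\pi}},\qquad\tau(z)=\frac{s^2\theta}2+\frac s{2z}-2\log z .$$
The function $T$ on $[0,\infty)$ is given by $T(\tau(z))=t(z)$.

Since $\theta\ge\pi/4$ and $1+3z^{-4}\ge2\sqrt3\,z^{-2}$, differentiation gives
$$\sqrt{2\pi}\,t'=(1+3z^{-4})\theta-z^{-2}-\frac{2z^{-2}}{1+z^4}>0,\qquad\tau'=\sqrt{2\pi}\,s\,t'.$$
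So $T$ is well defined, continuous and increasing. Also $\sqrt{2\pi}\,st-2\tau=sJ+4\log z>0$ for $z>1$. Hence $T(\tau)/\sqrt\tau$ decreases strictly, from $\infty$ to $1/\sqrt2$. The initial value is
$$T(0)=\frac1{\sqrt{2\pi}}+\frac{\sqrt\pi}4+\frac{\log(1+\sqrt2)}{2\sqrt\pi}=1.0906\ldots$$

**Proposition 3.** *For every $\tau\ge0$, as $m\to\infty$,*
$$m^{-1}\log\mathbb P\big(\max\Gamma>T(\tau)\sqrt m\big)\to-\tau .$$

The lower bound below adapts the ascent by orthogonal steps of Subag [20] and its two-stage form in Sellke [19]. The upper bound adapts the comparison of Guerra [14] and Aizenman et al. [1].

*Proof.* Put $H=\sqrt{2\pi}\,\Gamma$ and $\xi=\arcsin$, a power series with nonnegative coefficients. Fix $z>1$ and let $q=\sin\theta>1/\sqrt2$. We show
$$\Lambda_m:=\frac1m\log\mathbb Ee^{s\sqrt m\max H}\longrightarrow\Lambda:=\frac{s^2\theta}2+\frac s{2z}+2\log z+sJ.\tag5$$
One computes $d\Lambda/ds=\sqrt{2\pi}\,t(z)$, which is strictly increasing, and $s\,d\Lambda/ds-\Lambda=\tau(z)$. So (5) gives the claim for $\tau>0$ by the one-sided Gärtner–Ellis theorem of Plachky and Steinebach [18]. The case $\tau=0$ follows by monotonicity. Note that $J=\int_q^1\sqrt{\xi''}$.

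*Lower bound.* Fix $0=q_0<\dots<q_k=1$. With the convention $\xi'(q_{-1})=0$, put
$$\delta_j=q_{j+1}-q_j,\qquad a_j=\delta_j\big(\xi'(q_j)-\xi'(q_{j-1})\big),\qquad b_j=\xi(q_{j+1})-\xi(q_j)-\delta_j\xi'(q_j).$$
We first prove
$$\liminf\Lambda_m\ge\sum_{j<k}\Big[\frac{s^2b_j}2+\max_{r>0}\Big(s\sqrt{a_j}\,r-\frac{r^2-1}2+\log r\Big)\Big].\tag6$$
Truncating the series $\xi$ removes an independent centred field, which can only decrease $\Lambda_m$. So it suffices to prove (6) for the truncations. Then $H$ is a polynomial on $\mathbb R^m$ with covariance $\xi(\langle x,y\rangle)$. Its coefficients are independent in every fixed orthonormal basis.

For such a basis $e_1,\dots,e_m$ put $x_j=\sum_{i\le j}\sqrt{\delta_{i-1}}\,e_i$. Let $\gamma_0=\nabla H(0)$, and let $\gamma_j$ be the component of $\nabla H(x_j)-\nabla H(x_{j-1})$ orthogonal to $e_1,\dots,e_j$. Put
$$\rho_j=H(x_{j+1})-H(x_j)-\sqrt{\delta_j}\,\langle\nabla H(x_j),e_{j+1}\rangle .$$
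The vector $\gamma_0$ involves only the linear monomials. For $l>j\ge1$, the coordinate $\langle\gamma_j,e_l\rangle$ involves only monomials whose two largest indices, counted with multiplicity, are $l$ and $j$. In $\rho_j$ both of these indices equal $j+1$. All these functionals are therefore independent. The coordinates of $\gamma_j$ have variance $a_j/\delta_j$, and $\rho_j$ has variance $b_j$.

Now choose the basis adaptively by $e_{j+1}=\gamma_j/|\gamma_j|$, revealing $\gamma_0,\rho_0,\gamma_1,\rho_1,\dots$ in turn. Each new functional is determined by the values already seen and is orthogonal to the earlier functionals. Its conditional law is thus the same as above. Since $\langle\gamma_i,e_{j+1}\rangle=0$ for $i<j$, we have $\langle\nabla H(x_j),e_{j+1}\rangle=|\gamma_j|$. So the unit vector $x_k$ satisfies
$$H(x_k)\overset d=\sum_{j<k}\big(\sqrt{a_j}\,\chi_{m-j}+\sqrt{b_j}\,g_j\big),$$
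with independent chi and standard normal variables. Laplace's method gives (6).

It remains to choose the partition for $\xi=\arcsin$. On $[0,q]$ let
$$y(p)=y_0-sp,\qquad y_0=zq,\qquad w(p)=\frac p{y_0\,y(p)}=\frac1s\Big(\frac1{y(p)}-\frac1{y_0}\Big).$$
The line $y_0y(p)$ is tangent at $q$ to the strictly concave function $p\sqrt{1-p^2}$. Hence $w<\xi'$ on $[0,q)$ and $w(q)=\xi'(q)$. The recursion $w(q_{j+1})=\xi'(q_j)$ therefore defines a sequence increasing from $0$ to $q$.

Write $y_j=y(q_j)$ and take $r=\sqrt{y_j/y_{j+1}}$. Then $a_j=\delta_j^2/(y_jy_{j+1})$ and $s\sqrt{a_j}=r-1/r$. The $j$-th term of (6) becomes
$$\frac{s^2}2\big(\xi(q_{j+1})-\xi(q_j)\big)+\frac{s\delta_j}{2y_0}+\frac12\log\frac{y_j}{y_{j+1}}.$$
Since $y_0/y(q)=z^4$, these terms sum to $\Lambda-sJ$. Stop the recursion after many steps and continue to $1$ in small equal steps. Each of those contributes at least $s\sqrt{a_j}$, and in the limit their sum is at least $sJ$. Thus $\liminf\Lambda_m\ge\Lambda$.

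*Upper bound.* For $q<\rho<1$, write $H$ as the sum of a field $H_\rho$ with covariance $\xi(\rho\langle x,y\rangle)$ and an independent remainder. The remainder has smaller increments than $H$, and its variance tends to zero as $\rho\uparrow1$. By Dudley's bound and concentration, its contribution to $\Lambda_m$ then tends to zero uniformly in $m$. So we may work with $H_\rho$.

Put $\vartheta(p)=p\xi'(p)-\xi(p)$. Although $\xi$ is not convex,
$$\xi(x)+\vartheta(p)\ge x\,\xi'(p)\qquad\text{for }|x|\le1,\quad1/\sqrt2\le p<1.\tag7$$
For $x\ge0$ this is convexity on $[0,1]$. On $[-1,0]$ the difference of the two sides is concave in $x$. At $x=-1$ it increases with $p$, starting from $1+\sqrt2-3\pi/4>0$.

Let $B=\sqrt{\xi''}$ and $\zeta=B'/\xi''$. With $v=\sqrt{\tan\xi(p)}$ one finds $\zeta(p)=(3v+v^{-3})/2$. So $\zeta$ increases on $[q,1)$, and $\zeta(q)>s$. Take $q=p_0<\dots<p_k=\rho$ and put $B_l=B(p_l)$. Let $\Delta_l$ and $\vartheta_l$ be the increments of $\xi'$ and $\vartheta$ over $[p_{l-1},p_l]$, and put $\zeta_l=(B_l-B_{l-1})/\Delta_l$. Cauchy's mean value theorem gives $s<\zeta_1\le\dots\le\zeta_k$.

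Consider a tree of depth $k$ whose vertices of depth $l-1$ have $n_l=\lceil\exp(m\zeta_l^2\vartheta_l/2)\rceil$ children. Attach independent $N(0,\Delta_lI_m)$ and $N(0,\vartheta_l)$ variables to each vertex of depth $l$, where $\Delta_0=\xi'(q)$ and $\vartheta_0=\vartheta(q)$. Let $X_\alpha$ and $W_\alpha$ be their sums along the path from the root to $\alpha$.

Indexed by unit vectors $x$ and leaves $\alpha$, the fields $H_\rho(x)+W_\alpha$ and $\sqrt\rho\,\langle X_\alpha,x\rangle$ have equal variances. By (7) the first has the larger covariances. Slepian's inequality yields
$$\mathbb Ee^{s\sqrt m\max H_\rho}\;\mathbb Ee^{s\sqrt m\max W_\alpha}\le\mathbb Ee^{s\sqrt{m\rho}\max|X_\alpha|}\le e^{sm\rho B_k/2}\,\mathbb Ee^{s\max|X_\alpha|^2/(2B_k)}.\tag8$$
Choosing the best child at each depth shows
$$m^{-1}\log\mathbb Ee^{s\sqrt m\max W_\alpha}\ge\frac{s^2\vartheta(q)}2+s\sum_{l\ge1}\zeta_l\vartheta_l-o(1).$$

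For a vertex $\nu$ of depth $l$, let $F_\nu$ be the maximum of $|X_\alpha|^2/(2B_k)$ over the leaves below $\nu$. For $0<u\le\zeta_{l+1}$, and for every $u>0$ if $l=k$,
$$\frac1u\log\mathbb E\big(e^{uF_\nu}\mid X_\nu\big)\le\frac{|X_\nu|^2}{2B_l}+\sum_{i>l}\frac1{\zeta_i}\Big(\log n_i+\frac m2\log\frac{B_i}{B_{i-1}}\Big).$$
This follows by backward induction. The left side increases with $u$, so take $u=\zeta_{l+1}$ and bound the maximum over the children by a sum. Then use, for a standard normal vector $g$ and $u\Delta<b$,
$$\mathbb E\exp\frac{u|x+\sqrt\Delta\,g|^2}{2b}=\Big(1-\frac{u\Delta}b\Big)^{-m/2}\exp\frac{u|x|^2}{2(b-u\Delta)}.$$
At the root take $u=s$. Its variable contributes $(1-s\xi'(q)/B_0)^{-m/2}=(1-s/z)^{-m/2}=z^{2m}$.

By (8), the upper limit of $m^{-1}\log\mathbb Ee^{s\sqrt m\max H_\rho}$ is therefore at most
$$2\log z-\frac{s^2\vartheta(q)}2+\frac s2\Big[\rho B(\rho)-\sum_{l\ge1}\zeta_l\vartheta_l+\sum_{l\ge1}\frac1{\zeta_l}\log\frac{B_l}{B_{l-1}}\Big].$$
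As the partition is refined, the two sums tend to $\int_q^\rho p\,dB(p)$ and $\int_q^\rho B$. So the bracket tends to $qB(q)+2\int_q^\rho B\le z^3+2J$. Since $\vartheta(q)=z^2-\theta$, the resulting bound is $\Lambda$. □

## 4 Approach to the first bound based on Gaussian comparison

**Lemma 4.** *Let $m/V\to1$. The error terms in the following hypotheses are uniform.*

*(a) Suppose that $\mathcal E_d$ is divided into $e^{o(V)}$ cells, and that there are points $x_C\in S^{m-1}$ with $P(C\triangle C')\le\angle(x_C,x_{C'})/\pi+o(1)$ within each cell. Then $\sup G\preceq\max\Gamma$.*

*(b) Let $\Omega\subset S^{m-1}$ and $0<b\le1$. Suppose that there are ellipsoids $C_x$, $x\in\Omega$, with $P(C_x)=1/2$ and $P(C_x\triangle C_y)\ge b^2\angle(x,y)/\pi-o(1)$. Then $b\sup_\Omega\Gamma\preceq\sup G$.*

*Proof.* Let $\delta\to0$ bound the errors, and pass to a $\delta$-net of $\mathcal E_d$ in (a) and of $\Omega$ in (b). All variables $g$ below are independent and standard normal. In (a), compare within each cell
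$$G(C)+\big(P(C)-\tfrac12\big)g'+\sqrt\delta\,g\qquad\text{and}\qquad\Gamma(x_C)+\sqrt\delta\,g_C .$$
In (b), compare
$$b\,\Gamma(x)+\sqrt{\delta+(1-b^2)/4}\;g\qquad\text{and}\qquad G(C_x)+\sqrt\delta\,g_x .$$
All variances equal $1/4+\delta$, and the fields on the left have the smaller increments. So Slepian's inequality applies.

The symmetric terms added on the left at most halve a tail probability. The maximum of those added on the right is negligible, because the net has logarithmic size $O(V\log(e/\delta))=o(V/\delta)$. In (a), finish with a union bound over the cells. □

For a symmetric matrix $A$ put $Q_A=(Z^{\mathsf T}AZ-\operatorname{tr}A)/\sqrt2$, so that $\mathbb EQ_AQ_B=\operatorname{tr}AB$. Suppose that $\|A\|_F=\|B\|_F=1$ and $\|A\|,\|B\|\to0$. By Lyapunov's theorem, applied to linear combinations, $(Q_A,Q_B)$ is asymptotically normal along every subsequence on which $\angle(A,B)$ converges.

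Two standard normal variables with correlation $\cos\varphi$ lie on different sides of a given level with probability at most $\varphi/\pi$, with equality at level zero. Indeed, the two half-planes meet each circle about the origin in arcs which differ by a rotation through $\varphi$.

We need this for a random level. Let $\Pi$ be an orthogonal projection of rank at most $j$, with $\sqrt j\max(\|A\|,\|B\|)\to0$. Let $h$ be a function of $\Pi Z$ and of variables independent of $Z$. Then
$$\mathbb P\big(1_{\{Q_A\le h\}}\ne1_{\{Q_B\le h\}}\big)\le\angle(A,B)/\pi+o(1).\tag9$$
To see this, replace $A$ by $(I-\Pi)A(I-\Pi)$, and $B$ likewise. This changes the forms by $o(1)$ in $L^2$ and makes them independent of $h$. Their minimum and maximum have continuous limit laws, so the normal approximation is uniform in the level.

**Lemma 5.** *Every elliptical law satisfies the hypothesis of Lemma 4(a) with $m=d(d+1)/2$.*

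*Proof.* By affine invariance let $Y_1=RU$, with $R>0$ independent of $Z$. Balls can be approximated in $P$-measure by other ellipsoids. So we may assume that the matrix of $C$ has a nonzero traceless part $A$, and scale the defining inequality so that $\|A\|_F=1$. Multiplying it by $|Z|^2/R^2$ and normalizing turns the event $Y_1\in C$ into
$$\alpha_1Q_A+\alpha_2\frac{|Z|}{\sqrt d}\,u^{\mathsf T}Z+\alpha_3\frac{|Z|^2}d\le0 .$$
Here $|u|=1$, and $\alpha=\alpha(R)$ is the unit vector in the direction $(1,\ c_1/R,\ c_2+c_3/R^2)$ for some constants $c_i$.

The left side differs by $O(d^{-1/2})$ in $L^2$ from
$$g=\alpha_1Q_A+\alpha_2u^{\mathsf T}Z+\alpha_3 .$$
We have $\mathbb E(g^2\mid R)=1$. By (F3), a perturbation of size $o(1)$ in $L^2$ changes the event $\{g\le0\}$ only by probability $o(1)$.

Order the eigenvalues $a_j$ of $A$ by decreasing absolute value. Since $\sum a_j^2=1$, some $j\le\sqrt d$ satisfies $ja_j^2\le2/\log d$. Write $A=A_0+rB$, where $A_0$ carries the first $j-1$ eigenvalues, $\|B\|_F=1$ and $0\le r\le1$. Put $x_C=B$, chosen arbitrarily if $r=0$.

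Let $\varepsilon=(\log d)^{-1/4}$. Form cells on which $j$ is constant and $A_0,u,r,\alpha$ vary by at most $\varepsilon$. Here $A_0$ is measured in Frobenius norm and $\alpha$ in $L^2$ of the law of $R$. Rounding eigenvalues and vectors gives $\exp(O(d^{3/2}\log d))$ choices for $(j,A_0,u,r)$. Each $\alpha_i$ is bounded and has a bounded number of monotone pieces, so $e^{O(1/\varepsilon)}$ choices suffice for $\alpha$, see [23, Theorem 2.7.5]. Thus there are $e^{o(V)}$ cells.

Let $C,C'$ lie in one cell, and let $g^*$ be $g$ with $B$ replaced by $B'$. Then $g^*$ is within $O(\varepsilon)$ of $g'$ in $L^2$. So it suffices to compare $\{g\le0\}$ with $\{g^*\le0\}$.

If $r\le2\varepsilon$, these events differ by probability $o(1)$. Otherwise $r,r'\ge\varepsilon$, and
$$\sqrt j\max(\|B\|,\|B'\|)\le\varepsilon^{-1}\sqrt{2/\log d}\to0 .$$
The two events are $\{Q_B\le h\}$ and $\{Q_{B'}\le h\}$ with the same $h$. This $h$ depends only on $R$ and on the projection of $Z$ onto $\operatorname{range}(A_0)+\mathbb Ru$. Now apply (9). □

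**Proposition 6.** *Let $n/V\to\infty$, $\tau\ge0$ and $r_d=V^{-1}\log\mathbb P(D_n>T(\tau)\sqrt V)$.*

*(a) For elliptical laws, $\limsup r_d\le-\tau$.*

*(b) For the uniform law on a ball, $r_d\to-\tau$, and $D_n/\sqrt V\to T(0)$ in probability.*

*(c) For normal laws, $\liminf r_d\ge-\tau-0.85$.*

*(d) For Gaussian mixtures with a fixed number $K$ of components, w.h.p. $D_n\ge0.54\sqrt{V/K}$.*

*Proof.* Part (a) follows from Lemmas 1, 4 and 5 and Proposition 3.

For the lower bounds, let $\Omega$ be a subset of the sphere with normalized measure $\omega$. A uniformly rotated copy of $\Omega$ contains a given maximizer of $\Gamma$ with probability $\omega$. By rotation invariance,
$$\mathbb P(\sup\nolimits_\Omega\Gamma>u)\ge\omega\,\mathbb P(\max\Gamma>u).\tag{10}$$
In the unit sphere of traceless symmetric matrices, let $\Omega_0=\{B:\|B\|\le2.1/\sqrt d\}$. Its measure tends to one, because $\sqrt d\,\|B\|\to2$ in probability for a normalized Gaussian symmetric matrix.

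(b) On the unit ball $|Y_1|^2=1+O_{\mathbb P}(1/d)$. Hence, uniformly in $B\in\Omega_0$,
$$\frac{d\,Y_1^{\mathsf T}(B+3I/\sqrt d)Y_1-3\sqrt d}{\sqrt2}=Q_B+o_{\mathbb P}(1).$$
The matrix $B+3I/\sqrt d$ is positive definite. So the set $C_B$ on which its quadratic form is at most its median is an ellipsoid of probability $1/2$. The normal approximation gives $P(C_B\triangle C_{B'})=\angle(B,B')/\pi+o(1)$.

Lemma 4(b) with $b=1$, together with (10), Lemma 1 and Proposition 3, shows that $r_d\to-\tau$. By the concentration in (F2), these limits force $D_n/\sqrt V\to T(0)$.

(c) Let $Y_1=Z$. In the unit sphere of all symmetric matrices, let $\Omega_1$ consist of the matrices $B\sin\varphi+d^{-1/2}I\cos\varphi$ with $B\in\Omega_0$, $0<\varphi<\pi/2$ and $\cot\varphi>2.1$. They are positive definite and have operator norm $O(d^{-1/2})$. So their median ellipsoids again satisfy Lemma 4(b) with $b=1$. The measure of $\Omega_1$ is $5.41^{-m/2}e^{o(m)}$, and $\frac12\log5.41<0.85$. Apply (10).

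(d) Map $B\in\Omega_0$ to $A=(B+2.2I/\sqrt d)/\sqrt{5.84}\in\Omega_1$. Then
$$\angle(A,A')\ge\frac{\|B-B'\|_F}{\sqrt{5.84}}\ge\frac{2\angle(B,B')}{\pi\sqrt{5.84}}\ge\frac{\angle(B,B')}4 .$$
So for a normal law Lemma 4(b) applies on $\Omega_0$ with $b=1/2$.

A mixture can be written as $P=K^{-1}P_1+(1-K^{-1})P_2$ with $P_1$ normal. Its process $G$ is distributed as $K^{-1/2}$ times that of $P_1$, plus an independent centred Gaussian process. Hence $\max\Gamma/(2\sqrt K)\preceq D_n$. Since $T(0)/2>0.54$, Proposition 3 and (F2) finish the proof. □

**Theorem 7.** *Let $\varepsilon>0$.*

*(a) If $P$ is elliptical and $n_0/V\to\infty$, then w.h.p.*
$$\sum_{i=1}^n1_C(Y_i)\le nP(C)+(1+\varepsilon)\sqrt{nV}\;T\Big(\frac{\log\log n}V\Big)\quad\text{for all }n\ge n_0,\ C\in\mathcal E_d .$$

*(b) If $P$ is uniform on a ball and $\tau>0$, then w.h.p. there is an $n$ with $\ell_n=(\tau+o(1))V$ at which this bound fails when $1+\varepsilon$ is replaced by $1-\varepsilon$.*

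*Proof.* (a) Let $\varepsilon\le1$. Since $T(\tau)\ge\sqrt{\tau/2}$, Lemma 2 covers all $n$ with $\ell_n\ge\tau^*V$, for some constant $\tau^*$.

For the remaining $n$, put $m_j=\lceil(1+\varepsilon)^j\rceil$ and $\tau_j=(\log j)/V$. On $(m_{j-1},m_j]$ we have $\ell_n/V=\tau_j+O(1/V)$. As $\sqrt{1+\varepsilon}>1+\varepsilon/3$, inequality (4) bounds the probability of a violation in this block by
$$2\,\mathbb P\big(D_{m_j}>(1+\varepsilon/3)\,T(\tau_j)\sqrt V\big).$$
Proposition 6(a) holds along every sequence of sample sizes, hence uniformly in $n\ge n_0$. By monotonicity and continuity it is also uniform for bounded $\tau$. So the last expression is at most $2e^{-(\tau_j+\eta)V}=2j^{-1}e^{-\eta V}$ for some $\eta>0$. Its sum over $j\le e^{(\tau^*+1)V}$ tends to zero.

(b) Suppose more generally that $t>0$ satisfies
$$\liminf V^{-1}\log\mathbb P(D_n>t\sqrt V)>-\tau\quad\text{whenever }n/V\to\infty.\tag{11}$$
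Consider the independent blocks of observations with indices in $(V^{j-1},V^j]$, for $e^{\tau V}\le j\le2e^{\tau V}$. By (11), w.h.p. the statistic $D$ computed from one of these blocks exceeds $t\sqrt V$.

By (F1), (F2) and a union bound, w.h.p. $\sup|\mathbb G_{V^{j-1}}|=O(\sqrt V)$ for all these $j$. So the observations before the block change $\mathbb G_{V^j}$ by $O(1)$. Thus w.h.p.
$$D_n\ge(t-o(1))\sqrt V\quad\text{for some }n\text{ with }\ell_n=(\tau+o(1))V.\tag{12}$$
For the ball, Proposition 6(b) gives (11) for every $t<T(\tau)$. □

**Corollary 8.** *Let $c>1/\sqrt2$, and let $\tau_c$ be the unique solution of $T(\tau)=c\sqrt\tau$. Numerically, $\tau_{3/4}\approx50.0$.*

*(a) For the uniform law on a ball, $d^{-2}\log\log N_c\to\tau_c/2$ in probability.*

*(b) For normal laws, w.h.p. $20d^2\le\log\log N_{3/4}\le25.1d^2$.*

*(c) For Gaussian mixtures with a fixed number $K$ of components, w.h.p. $\log\log N_{3/4}\ge d^2/(4K)$. For arbitrary laws, w.h.p. $\log\log N_c=O(d^2)$.*

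*Proof.* Part (a) follows from Theorem 7, because $T(\tau)/\sqrt\tau$ is strictly decreasing. Its upper half holds for all elliptical laws. Evaluating Definition 3 at $z=8.30$ and $z=8.32$ gives $49.8<\tau_{3/4}<50.2$, which proves the upper bound in (b).

At $z=7.5$ we have $\tau(z)<40.13$ and $t(z)>4.804>\frac34\sqrt{41}$. By Proposition 6(c), condition (11) holds for normal laws with $\tau=41$ and $t=t(7.5)$. So (12) gives the lower bound in (b).

For (c), apply Proposition 6(d) at $n=\lceil\exp\exp(d^2/(4K))\rceil$ and note that $3/(4\sqrt2)<0.54$. The last assertion follows from (F1) and Lemma 2. □

## 5 Approach to the second bound based on the volume of a union

For very large $n$, only ellipsoids with $M\lambda(C)\approx P(C)$ can violate (2). These essentially lie in one set of volume $1/M$. This restricts them much more than their VC dimension does. The third step of the next proof is a Sudakov minoration for quadratic forms, in the spirit of Talagrand [21].

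**Lemma 9.** *Let $\mathcal N$ be a finite family of ellipsoids whose union has volume at most $2$, and let $P\le\lambda$. Then $\mathbb E\max_{\mathcal N}|G|\lesssim d^{3/4}$.*

*Proof.* By (F1), the members of volume at most $1/d$ contribute $O(\sqrt{d\log d})$. Divide the others into dyadic groups with $v<\lambda(C)\le2v$, where $1/(2d)\le v\le1$. Put $L=\log(4/v)$. It suffices to bound the contribution of one group by $O(\sqrt v\,L^{5/4}d^{3/4})$, since these bounds sum to $O(d^{3/4})$.

*Step 1: reference ellipsoids.* Select members of the group one at a time, as long as one can be found which adds volume at least $v/2$ to the union. At most $4/v$ are selected. Every member $C$ then meets one of them in volume at least $v^2/8$. Assign $C$ to such a reference ellipsoid, and take coordinates in which the reference is the unit ball.

Write $C=\{(y-\mu)^{\mathsf T}A(y-\mu)\le1\}$, and let $a_j$ be the eigenvalues of $A$. The intersection lies in $\{|y|^2+(y-\mu)^{\mathsf T}A(y-\mu)\le2\}$. Therefore $\det((I+A)/2)^{-1/2}\ge v/16$. Since $1/4\le\det A\le4$, we get
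$$\sum_j\log\frac{1+a_j}{2\sqrt{a_j}}\lesssim L .$$
Each summand is at least a constant times $\min(|\log a_j|,\log^2a_j)$. So the eigenvalues outside $[1/2,2]$ satisfy $\sum|\log a_j|\lesssim L$, and there are $O(L)$ of them. The others satisfy $\sum(a_j-1)^2\lesssim L$ and, by the bound on $\det A$, also $|\sum(a_j-1)|\lesssim L$. In particular $\|A\|$, $\|A^{-1}\|$ and $|\mu|$ are at most $d^{O(1)}$.

*Step 2: concentric cells.* Obtain $A^\circ$ from $A$ by replacing the eigenvalues in $[1/2,2]$ by $1$. The pair $(\mu,A^\circ)$ is described by $O(dL)$ numbers of polynomial size. Round them to a sufficiently high negative power of $d$. Together with the choice of the reference, this divides the group into $\exp(O(dL\log d))$ cells.

In each cell fix the pair $(\mu,A^\circ)$ of one member. It defines an ellipsoid $C_0$ with $|\log\lambda(C_0)|\lesssim L$. Take coordinates in which $C_0$ is the unit ball. Each member $C$ of the cell now has its centre within $d^{-3}$ of the origin. Its matrix is within $d^{-3}$, in Frobenius norm, of its own $(A^\circ)^{-1}A$.

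Let $I+B$ be $1+d^{-2}$ times the matrix of $C$, and put $C_B=\{y^{\mathsf T}(I+B)y\le1\}$. For large $d$,
$$C_B\subset C,\qquad\lambda(C\setminus C_B)\lesssim v/d,\qquad\|B\|_F^2+|\operatorname{tr}B|\lesssim L,$$
and the spectrum of $I+B$ lies in $[1/3,3]$. By (F1), replacing every $C$ in the group by $C_B$ costs $O(\sqrt{vd\log d})$.

*Step 3: entropy of a cell.* Polar coordinates and Jensen's inequality give
$$e^{O(L)}\ge\frac{\lambda(\bigcup_BC_B)}{\lambda(C_0)}=\mathbb E\max_B(1+U^{\mathsf T}BU)^{-d/2}\ge\exp\Big(\frac d2\,\mathbb E\max_B(-U^{\mathsf T}BU)\Big).$$
So the last expectation is at most $O(L/d)$.

Let $W$ be a standard Gaussian vector in the space of symmetric matrices. Write $W=\sum_jw_jU_jU_j^{\mathsf T}$, where $(U_j)$ is a uniformly random orthonormal basis independent of the eigenvalues. Then
$$\operatorname{tr}BW=\|W\|\operatorname{tr}B+\sum_j(\|W\|-w_j)(-U_j^{\mathsf T}BU_j).$$
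The coefficients $\|W\|-w_j$ lie in $[0,2\|W\|]$, and $\mathbb E\|W\|\lesssim\sqrt d$. Hence $\mathbb E\max_B\operatorname{tr}BW\lesssim L\sqrt d$.

Sudakov's inequality, and a volume argument below the scale $d^{-1/2}$, now bound the $\delta$-entropy of the cell in Frobenius norm by $O(L^2h(\delta))$, where
$$h(\delta)=\begin{cases}d/\delta^2,&d^{-1/2}\le\delta\le1,\\ d^2\log\big(3/(\delta\sqrt d)\big),&\delta<d^{-1/2}.\end{cases}$$

*Step 4: chaining.* For $B,B'$ in one cell put $\Delta=(I+B)^{-1/2}(B'-B)(I+B)^{-1/2}$. Then
$$\frac{\lambda(C_B\setminus C_{B'})}{\lambda(C_B)}=\mathbb E\big(1-(1+U^{\mathsf T}\Delta U)^{-d/2}\big)_+\le\frac12\mathbb E|Z^{\mathsf T}\Delta Z|\lesssim|\operatorname{tr}\Delta|+\|\Delta\|_F .$$
Since $(I+B)^{-1}=I-(I+B)^{-1}B$, it follows that
$$P(C_B\triangle C_{B'})\lesssim v\big(|\operatorname{tr}(B-B')|+\sqrt L\,\|B-B'\|_F\big).$$
The traces need $O(L/\delta)$ intervals of length $\delta$. This factor and the number of cells are absorbed in $\exp(O(L^2h(\delta)))$. So that many sets of $P$-diameter $O(v\sqrt L\,\delta)$ cover the whole group. Dudley's inequality bounds its contribution by a constant times
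$$\sqrt v\,L^{5/4}\int_0^1\sqrt{h(\delta)/\delta}\;d\delta\lesssim\sqrt v\,L^{5/4}d^{3/4}.\qquad\square$$

**Theorem 10.** *For each $c>1/\sqrt2$ there are constants $0<\kappa_1<\kappa_2$ with the following properties.*

*(a) For every sequence of bounded densities, w.h.p. $\log\log N_c^*\le\kappa_2d^{3/2}$.*

*(b) For the uniform density on a ball, w.h.p. $\log\log N_c^*\ge\kappa_1d^{3/2}$.*

*Proof.* (a) Rescale so that $M=1$. Then $\lambda-P$ is a positive measure. Let $\mathcal F$ be the class of ellipsoids with $(\lambda-P)(C)<e^{-d^3}$. By (F1) it has a $1/d$-net $\mathcal N\subset\mathcal F$ of size $\exp(O(d^2\log d))$. For large $d$ the union of this net has volume at most $1+|\mathcal N|e^{-d^3}\le2$.

Lemma 9, Lemma 1(b) and (F1) give $\mathbb ED_n(\mathcal F)\lesssim d^{3/4}$ for $n\ge d^{24}$. By Lemma 2, w.h.p. no member of $\mathcal F$ violates (2) once $\ell_n$ exceeds a constant times $d^{3/2}$.

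A violation by any other ellipsoid requires $D_n>\sqrt n\,e^{-d^3}$. For $n\ge e^{d^4}$ this has probability at most $2\exp(-ne^{-2d^3}/2)$, by (F1) and (F2). The sum over these $n$ tends to zero.

(b) Take the unit ball. The set $\Omega_0$ from Proposition 6 has measure tending to one, so it contains a $1/2$-separated subset of size $e^{\Theta(d^2)}$. For $B$ in this subset put
$$C_B=\Big\{y:\ y^{\mathsf T}\Big(I+\frac{3I+\sqrt d\,B}d\Big)y\le1\Big\}.$$
These ellipsoids lie inside the ball, so $M\lambda(C_B)=P(C_B)$.

Let $\phi(x)=(1+(3+x)/d)^{-d/2}$. On $[-3,3]$ its slope is bounded away from zero and infinity. Polar coordinates and (F3) give, for $B\ne B'$,
$$P(C_B\triangle C_{B'})=\mathbb E\big|\phi(\sqrt d\,U^{\mathsf T}BU)-\phi(\sqrt d\,U^{\mathsf T}B'U)\big|\asymp d^{-1/2}\,\mathbb E|Q_{B-B'}|\asymp d^{-1/2}.$$
The variance of $G(C_B)-G(C_{B'})$ is at least $P(C_B\triangle C_{B'})-P(C_B\triangle C_{B'})^2\gtrsim d^{-1/2}$. Sudakov's inequality yields
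$$\mathbb E\max_BG(C_B)\gtrsim d^{-1/4}\cdot d=d^{3/4}.$$
Take $n=\lceil\exp\exp(\kappa_1d^{3/2})\rceil$. By Lemma 1(b) and (F2), w.h.p. $\max_B\mathbb G_n(C_B)\gtrsim d^{3/4}$. For small $\kappa_1$ this exceeds $2c\sqrt{\ell_n}$, so (2) fails at $n$. □

**Remark 1.** *The lower bounds in Corollary 8(a) and Theorem 10(b) also hold for suitable finite Gaussian mixtures, with a number of components depending on $d$.* Both violations occur within a deterministic number of observations, and with room to spare. Smoothing and Riemann sums approximate the uniform law in total variation by finite Gaussian mixtures whose maximal density tends to $M$.

## 6 Conclusion

The dimension-free error term in Alexandrovich's bounds has a doubly exponential cost. For (1), the worst-case index is $\exp\exp(\Theta(d^2))$, and every Gaussian mixture with a fixed number of components attains this order. Among elliptical laws the ball is asymptotically the worst case, and Theorem 7 gives the optimal boundary for all $n\gg d^2$. For (2), the worst case over bounded densities is $\exp\exp(\Theta(d^{3/2}))$.

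These results concern the counting bounds. The violating ellipsoids constructed for the ball have probability bounded away from zero, and nothing here implies that the penalized MLE itself needs such sample sizes. For normal data I have not determined the exact constant in Corollary 8(b). There the fluctuation of the radius makes positive definiteness an active constraint, and the Gaussian field would have to be maximized over a cone of matrices.
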